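\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\OC}{\mathbb{O}}
\newcommand{\veps}{\varepsilon}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}

\title{Separating FPT from Polynomial-Time Approximation\\ for Constrained k-Center and k-Supplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goyal and Jaiswal showed that many constrained $k$-center and $k$-supplier problems can be approximated within factors $2$ and $3$ in time $k^{O(k)}\cdot n^{O(1)}$. They compute a \emph{list} of center sets that contains a good set for every clustering. Their matching lower bounds come from the unconstrained problems, for which polynomial time already gives $2$ and $3$. We ask whether the $\FPT$ running time is needed when the constraint treats all clusters and all locations alike, and if so, how much of it is needed. Our results are the following.
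\begin{itemize}
\item Suppose that the clients are colored and that a cluster may hold at most $\beta$ clients of each color. For $\beta=1$, a polynomial-time $2$-approximation for $k$-center is known. We prove that for every $\beta\ge2$ it is $\NP$-hard to beat factor $3$, and we give a polynomial-time $3$-approximation for $\beta=2$. So for $\beta=2$ the optimal factor is exactly $3$ in polynomial time and exactly $2$ in $\FPT$ time.
\item For the list $k$-center and list $k$-supplier problems, the optimal polynomial-time factors are exactly $3$ and $5$. Under ETH, time $2^{o(k)}\cdot n^{O(1)}$ gives no improvement on them.
\item Lists with factors $2$ and $3$ can be computed deterministically in time $2^{O(k)}\cdot n^{O(1)}$, which is therefore optimal. With $m$ outliers the time is $2^{O(k)}\binom{k+m}{k}\cdot n^{O(1)}$, and the binomial factor is necessary.
\end{itemize}
\end{abstract}

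\section{Introduction}\label{section:introduction}

The following definition fixes the setting. It is the framework of Ding and Xu~\cite{DX}, as adapted to the maximum objective by Goyal and Jaiswal~\cite{GJ}.

\begin{definition}[Constrained $k$-Supplier]
We are given a set $C$ of clients and a set $L$ of facility locations in a space with metric $d$, and an integer $k\ge1$. A \emph{clustering} is a partition $\OC=\{O_1,\dots,O_k\}$ of $C$ into possibly empty clusters. For $F\subseteq L$, let
\[
\Psi(F,\OC)=\max_{i}\ \min_{f\in F}\ \max_{x\in O_i} d(x,f),\qquad \Psi^*(\OC)=\Psi(L,\OC).
\]
The task is to minimize $\Psi^*(\OC)$ over the clusterings that satisfy a given constraint. The case $L=C$ is the constrained $k$-center problem.
\end{definition}

\noindent Several clusters may use the same location; this is called \emph{soft assignment}. We write $n=|C\cup L|$. If costs are $z$-th powers of distances, as in~\cite{GJ}, every factor in this paper is raised to the power $z$.

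For a range of constraints, Goyal and Jaiswal obtain factor $2$ for $k$-center and factor $3$ for $k$-supplier in time $k^{O(k)}\cdot n^{O(1)}$. No $\FPT$ algorithm does better unless $\FPT=\mathsf{W}[2]$, even without constraints. But without constraints, the same two factors are available in polynomial time~\cite{Gon,HS}. So these lower bounds leave a question open: \emph{does the $\FPT$ running time buy anything?}

If each cluster has its own size bound, the answer is yes for a reason unrelated to distances: the bounds can encode a number partitioning problem~\cite{CKK}. We study constraints that are the same for all clusters and all locations, and for which assigning the clients to given centers is a flow problem. The next problem is of this kind. It is the case of the \emph{hybrid} problem of~\cite{GJ} in which only the upper bounds on colors are present.

\begin{definition}[Color-Capacitated $k$-Supplier]
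Given a partition of $C$ into color classes $C_1,\dots,C_\omega$ and positive integers $\beta_1,\dots,\beta_\omega$, minimize $\Psi^*(\OC)$ subject to $|O_i\cap C_j|\le\beta_j$ for all $i$ and $j$.
\end{definition}

\noindent With all capacities equal to $1$ this is the \emph{chromatic} problem. There $\FPT$ time buys nothing, since Guo \emph{et al.}~\cite{Guo} give a polynomial-time $2$-approximation for the $k$-center objective. We show that capacity $2$ already changes the answer.

\begin{theorem}\label{theorem:hard}
Fix an integer $\beta\ge2$ and a constant $\veps>0$. It is $\NP$-hard to approximate color-capacitated $k$-center, with all capacities equal to $\beta$, within factor $3-\veps$. Under ETH, this factor cannot be achieved in time $2^{k^{1-\delta}}\cdot n^{O(1)}$ for any $\delta>0$. Both statements hold for instances whose color classes have constant size, and also for instances with a constant number of colors.
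\end{theorem}

\begin{theorem}\label{theorem:poly}
There is a polynomial-time $3$-approximation for color-capacitated $k$-supplier and $k$-center on instances in which every color $j$ satisfies $\beta_j\le2$ or $|C_j|=O(\log n)$.
\end{theorem}

\noindent Giving every client its own color recovers unconstrained $k$-center. So these two theorems, together with the $\FPT$ algorithm and lower bound of~\cite{GJ}, give the following separation.

\begin{corollary}[Main Result]
Assume $\FPT\neq\mathsf{W}[2]$, and hence $\PP\ne\NP$. For $k$-center with at most two clients of each color per cluster, the optimal approximation factor is $3$ in polynomial time and $2$ in $\FPT$ time. The same holds for every fixed capacity $\beta\ge2$ when the color classes have size $O(\log n)$.
\end{corollary}

\subsection{The List Problem}

The algorithms of~\cite{GJ} first compute a list of candidate center sets, without looking at the constraint. We ask the same question about this step.

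\begin{definition}[$\alpha$-List]
Let $m\ge0$ be the number of outliers. An \emph{$\alpha$-list} is a family $\mathcal L$ of subsets of $L$, each of size at most $k$, with the following property. For every clustering $\OC$ of every set of at least $|C|-m$ clients, some $F\in\mathcal L$ has $\Psi(F,\OC)\le\alpha\cdot\Psi^*(\OC)$.
\end{definition}

\noindent For $m=0$, the optimal unconstrained center set is by itself a $2$-list for $k$-center and a $3$-list for $k$-supplier. So short lists exist, and any obstacle to finding them is computational. We determine this obstacle exactly.

\begin{theorem}\label{theorem:listhard}
Let $m=0$. A $3$-list for $k$-center and a $5$-list for $k$-supplier, each consisting of one set, can be computed in polynomial time. For any $\veps>0$, neither a $(3-\veps)$-list for $k$-center nor a $(5-\veps)$-list for $k$-supplier can be computed in polynomial time unless $\PP=\NP$, or in time $2^{o(k)}\cdot n^{O(1)}$ unless ETH fails.
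\end{theorem}

\begin{theorem}\label{theorem:list}
A $2$-list for $k$-center and a $3$-list for $k$-supplier, each of size $2^{O(k)}\binom{k+m}{k}\cdot n^{o(1)}$, can be computed deterministically in time $2^{O(k)}\binom{k+m}{k}\cdot n^{O(1)}$.
\end{theorem}

\noindent The list size in~\cite{GJ} is $(k+m)^{O(k)}\cdot n$. The binomial factor cannot be removed. Indeed, let $L=C$ consist of $k+m$ distinct points. Any $k$ of them form a clustering of cost $0$, so the list must contain all $k$-subsets.

Call an instance of the hybrid problem \emph{uniform} if its constraints are $\ell\le|O_i|\le u$ and $\alpha_j\le|O_i\cap C_j|\le\beta_j$, with bounds that do not depend on $i$. This includes the chromatic, strongly private and color-capacitated problems, and the uniform $r$-gather, $r$-capacity and balanced problems.

\begin{corollary}\label{corollary:hybrid}
Uniform hybrid $k$-center and $k$-supplier with $m$ outliers can be approximated within factors $2$ and $3$, respectively, in time $2^{O(k)}\binom{k+m}{k}\cdot n^{O(1)}$.
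\end{corollary}

\noindent By Theorem~\ref{theorem:hard}, the exponent $O(k)$ is nearly optimal for the $k$-center objective, whether or not an algorithm uses lists.

\section{Related Work}\label{section:related}

Table~\ref{table:thresholds} places our bounds next to the known ones.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Polynomial time} & \textbf{$\FPT$ time}~\cite{GJ}\\ \hline
Color-capacitated $k$-center, $\beta=1$ & $2$~\cite{Guo} & $2$\\ \hline
Color-capacitated $k$-center, $\beta=2$ & $\mathbf 3$ (Theorems~\ref{theorem:hard} and~\ref{theorem:poly}) & $2$\\ \hline
Color-capacitated $k$-supplier, $\beta=2$ & $\mathbf 3$ (Theorem~\ref{theorem:poly}; hardness from~\cite{HS}) & $3$\\ \hline
List $k$-center & $\mathbf 3$ (Theorem~\ref{theorem:listhard}) & $2$\\ \hline
List $k$-supplier & $\mathbf 5$ (Theorem~\ref{theorem:listhard}) & $3$\\ \hline
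\end{tabular}
\caption{Optimal approximation factors without outliers. By Theorem~\ref{theorem:list} and Corollary~\ref{corollary:hybrid}, every factor in the last column can be achieved in time $2^{O(k)}\cdot n^{O(1)}$.}\label{table:thresholds}
\end{table}

The closest algorithmic work is that of Guo \emph{et al.}~\cite{Guo}, who call the color classes \emph{disjoint cannot-link sets}; Jia \emph{et al.}~\cite{Jia} obtain the same factor by local search. The algorithm of~\cite{Guo} keeps centers that lie in distinct optimal clusters, and exchanges a Hall violator for its neighborhood. Theorem~\ref{theorem:poly} uses this exchange. Their analysis relies on clients of one color lying in different optimal clusters, which fails for larger capacities. Lemma~\ref{lemma:pieces} is our replacement for that fact. Per-group bounds have also been studied for facility location~\cite{FW}.

With a single color, our problem is uniform soft-capacitated $k$-center, for which Khuller and Sussmann~\cite{KS} give factor $5$. Hardness of $3-\veps$ is known for $k$-center with location-dependent capacities~\cite{CHK} and with quotas on the centers~\cite{The}. In those problems the constraint can forbid locations, so they inherit the hardness of $k$-supplier. That hardness also applies to $\FPT$ algorithms. It therefore cannot give Theorem~\ref{theorem:hard}, which concerns a problem with an $\FPT$ $2$-approximation. We know of no earlier separation of the two thresholds for a $k$-center constraint that treats all clusters and locations alike.

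List problems were introduced for $k$-means by Bhattacharya \emph{et al.}~\cite{BJK}, whose lower bounds show that short lists do not exist. Later work has found tight $\FPT$ factors for other capacitated objectives~\cite{DLP,Feng}.

\section{Notations}\label{section:notations}

A facility $f$ \emph{covers} a client $x$ at radius $r$ if $d(x,f)\le r$. We write $L(x,r)$ for the set of facilities that do so. In a solution, each cluster has its own \emph{center}, which \emph{serves} its clients. Centers at the same location are counted separately. The \emph{metric of a graph, capped at $c$}, is the minimum of $c$ and the shortest-path distance; it is again a metric. Logarithms are to base $2$. The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $N$ cannot be decided in time $2^{O(N^{1-\delta})}$ for any $\delta>0$, and this is all we use from it.

\section{Algorithm for Color-Capacitated k-Supplier}\label{section:poly}

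This section proves Theorem~\ref{theorem:poly}. Fix an optimal clustering, and assume for now that its cost $r$ is known. A facility \emph{touches} an optimal cluster if it covers one of its clients at radius $r$. It then covers the whole cluster at radius $3r$.

A multiset $S$ of facilities is \emph{safe} if its members can be matched to distinct optimal clusters that they touch. A safe multiset has at most $k$ members. We enlarge a safe multiset until it can serve all clients.

\subsection{Partitioning a Single Color}

A \emph{piece} of color $j$ is a nonempty set $P\subseteq C_j$ with $|P|\le\beta_j$ that is covered at radius $r$ by a single facility $f(P)$.

\begin{lemma}\label{lemma:pieces}
Let $A\subseteq C_j$, and let $\mathcal P$ be a partition of $A$ into the minimum number of pieces. Then the pieces of $\mathcal P$ can be matched to distinct optimal clusters that they intersect. If $\beta_j\le2$ or $|C_j|=O(\log n)$, such a partition can be computed in polynomial time.
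\end{lemma}

\begin{proof}
Let $\mathcal X\subseteq\mathcal P$, and let $Y$ be the union of the pieces in $\mathcal X$. Every nonempty intersection of $Y$ with an optimal cluster is a piece. If fewer than $|\mathcal X|$ optimal clusters met $Y$, we could replace $\mathcal X$ by these intersections and obtain a smaller partition of $A$. So Hall's condition holds, and the matching exists.

Every singleton is a piece, which settles the computation for $\beta_j=1$. For $\beta_j=2$, join two clients of $A$ if some facility covers both at radius $r$. A maximum matching in this graph~\cite{Edm}, together with the unmatched singletons, is a minimum partition. For $|C_j|=O(\log n)$, dynamic programming over the subsets of $A$ takes time $3^{|A|}\cdot n^{O(1)}=n^{O(1)}$.
\end{proof}

\subsection{The Exchange Step}

\begin{lemma}\label{lemma:exchange}
Suppose that the instance is as in Theorem~\ref{theorem:poly}. Given a safe multiset $S$, one can find in polynomial time either a feasible clustering of cost at most $3r$ or a larger safe multiset.
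\end{lemma}

\begin{proof}
For each color $j$, test by maximum flow whether $C_j$ can be assigned to $S$ within distance $3r$, with at most $\beta_j$ clients per member of $S$. If all tests succeed, the assignments together form a feasible clustering with at most $|S|\le k$ nonempty clusters.

Otherwise, a minimum cut gives a color $j$ and a set $A\subseteq C_j$ with $|A|>\beta_j\,|N(A)|$. Here $N(A)$ consists of the members of $S$ within distance $3r$ of some client of $A$. Compute the partition $\mathcal P$ of Lemma~\ref{lemma:pieces}. Obtain $S'$ from $S$ by deleting $N(A)$ and adding one copy of $f(P)$ for each $P\in\mathcal P$. Since $|\mathcal P|\ge|A|/\beta_j>|N(A)|$, we have $|S'|>|S|$.

It remains to see that $S'$ is safe. A member of $S\setminus N(A)$ covers its matched cluster at radius $3r$, but covers no client of $A$ at that radius. So its cluster is disjoint from $A$. By Lemma~\ref{lemma:pieces}, the new members touch distinct clusters that meet $A$. The two matchings therefore use different clusters, and their union shows that $S'$ is safe.
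\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:poly}]
Start from $S=\emptyset$ and apply Lemma~\ref{lemma:exchange} repeatedly. A safe multiset has size at most $k$, so a clustering is found after at most $k$ exchanges. Since $r$ is unknown, try every client--facility distance. Abandon a trial if some client has no facility within distance $r$ or if $|S|$ exceeds $k$. Return the cheapest clustering found.
\end{proof}

\section{Algorithm for List Outlier k-Supplier}\label{section:list}

This section proves Theorem~\ref{theorem:list}. The list of~\cite{GJ} consists of all $k$-subsets of one cover of size $O(k\log n)$, so each center costs a factor of about $\log n$. We instead build $O(\log n)$ partial covers of size $O(k)$. We then pay the factor $\log n$ only $O(\log k)$ times.

\subsection{A Family of Partial Covers}

Let $r$ be the smallest client--facility distance for which the following linear program is feasible:
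\[
\sum_{f\in L}y_f\le k,\qquad \sum_{x\in C}o_x\le m,\qquad o_x+\sum_{f\in L(x,r)}y_f\ge1\quad(x\in C),\qquad y,o\ge0 .
\]
A clustering $\OC$ of a nonempty set of at least $|C|-m$ clients gives an integral solution at radius $\Psi^*(\OC)$. Hence $r\le\Psi^*(\OC)$. Fix a solution at radius $r$, and let $Z=\{x: o_x>1/2\}$. Then $|Z|\le2m$. The next lemma uses the standard reweighting method; see, for example,~\cite{BG}.

\begin{lemma}\label{lemma:half}
Let $T=\lceil4\log n\rceil$, where $n\ge2$. In polynomial time one can find sets $S_1,\dots,S_T\subseteq L$, each of size at most $4k$, such that every client of $C\setminus Z$ is covered at radius $r$ by at least $T/2$ of them.
\end{lemma}

\begin{proof}
Each $x\notin Z$ has $\sum_{f\in L(x,r)}y_f\ge1/2$. So for any nonnegative weights on $C\setminus Z$, averaging with respect to $y$ shows that some facility covers at least a $1/(2k)$ fraction of the weight. Thus $4k$ greedy choices leave at most a fraction $e^{-2}<1/7$ of the weight uncovered.

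Start with unit weights. In round $\tau$, let $S_\tau$ be the greedy set, and halve the weight of every client that it covers. This multiplies the total weight by at most $\frac12\cdot\frac67+\frac17=\frac47$. A client covered in $c$ rounds has final weight $2^{-c}\le n(4/7)^T$. Therefore $c\ge T\log(7/4)-\log n\ge0.8\,T-T/4\ge T/2$.
\end{proof}

\subsection{Conversion: Partial Covers to a List}

\begin{lemma}\label{lemma:family}
There is a family $\mathcal F$ of $2^{O(k)}\cdot n^{o(1)}$ subsets of $L$, computable in time $2^{O(k)}\cdot n^{O(1)}$, with the following property. Every $X\subseteq C\setminus Z$ with $|X|\le k$ is covered at radius $r$ by some $F\in\mathcal F$ with $|F|\le|X|$.
\end{lemma}

\begin{proof}
Let $h=\lfloor\log k\rfloor$. The family consists of all unions $F_0\cup\dots\cup F_h$ in which each $F_i$ is a subset of some $S_\tau$ and has size at most $k/2^i$.

Given $X$, put $X_0=X$. By averaging, some $S_\tau$ covers at least half of $X_i$. Form $F_i$ by taking from this $S_\tau$ one covering facility for each covered client of $X_i$, and let $X_{i+1}$ be the set of remaining clients. Then $|F_i|\le|X_i|-|X_{i+1}|$ and $|X_i|\le k/2^i$. So $X_{h+1}$ is empty, and $F_0\cup\dots\cup F_h$ has the required properties.

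For $0<q\le4k$, a set of size at most $4k$ has at most $(4ek/q)^q$ subsets of size at most $q$. Hence
\[
|\mathcal F|\le T^{h+1}\prod_{i=0}^{h}(4e\,2^i)^{k/2^i}=T^{h+1}\cdot2^{O(k)} .
\]
Finally, $T^{h+1}=2^{(h+1)\log T}\le2^{(h+1)^2+(\log T)^2}=2^{O(k)}\cdot n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:list}]
Let $G$ contain one nearest facility for each client of $Z$. The list consists of all sets $F\cup G'$ of size at most $k$ with $F\in\mathcal F$ and $G'\subseteq G$. The number of choices for $G'$ is at most $\sum_{i\le k}\binom{2m}{i}\le\binom{2m+k}{k}\le2^k\binom{m+k}{k}$. This gives the bounds on size and time.

The factors follow as in~\cite{GJ}. Fix $\OC$ and let $\rho=\Psi^*(\OC)\ge r$. For $k$-supplier, represent each nonempty cluster by one of its clients. For $k$-center, represent it by its best center, which is also a client. Let $X$ be the set of representatives. Every representative has a facility within distance $\rho$. Take $F$ from Lemma~\ref{lemma:family} for $X\setminus Z$, and let $G'\subseteq G$ consist of the nearest facilities of $X\cap Z$.

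Then $F\cup G'$ is in the list, and it has a member within distance $\rho$ of each representative. A cluster lies within distance $2\rho$ of its representative for $k$-supplier, and within distance $\rho$ for $k$-center. The triangle inequality gives the factors $3$ and $2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:hybrid}]
Once a radius and a center for each cluster are fixed, a feasible assignment can be found, if one exists, by one circulation computation~\cite[Appendix D]{GJ}. In a uniform instance the clusters are interchangeable, so only the multiset of the $k$ centers matters. Each set in the list supports at most $\binom{2k-1}{k}\le4^k$ such multisets. Try all of them with all radii, and return the best feasible clustering.
\end{proof}

\section{Hardness: Color-Capacitated k-Center}\label{section:hard}

Both of our reductions start from the following standard form of gap set cover. Appendix~\ref{appendix:setcover} derives it from the theorem of Moshkovitz and Raz~\cite{MR}.

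\begin{prop}\label{prop:setcover}
There are constants $B$ and $\delta_0>0$, and a polynomial-time reduction that maps a 3SAT formula of size $N$ to a family of nonempty subsets of a universe $E$, divided into $t$ groups, such that:
\begin{enumerate}
\item $N\le t\le|E|\le N^{1+o(1)}$. Each group has at most $B$ sets, each set has at most $B$ elements, and each element lies in at least one and at most $B$ sets.
\item If the formula is satisfiable, then $E$ can be covered by choosing one set from each group.
\item Otherwise, any $4t$ sets leave at least $\delta_0|E|$ elements uncovered.
\end{enumerate}
\end{prop}

We represent each element by a gadget that has one client more than its own centers can serve. An extra center placed on a set removes one client from the gadget of each element of that set. The difficulty is that every point is a legal center. At radius $2$, the centers of a gadget can move and pass spare capacity along. In our construction, passing capacity along a gadget ties up all centers on the way except those at the ends. As a result, one extra center can do the work of at most two sets.

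\medskip\noindent\textbf{Reduction.} Call two distinct elements \emph{neighbors} if some set contains both. Suppose that the element $e$ lies in the sets $s_1,\dots,s_c$, where $c=c_e$. Its \emph{gadget} has \emph{stations} $1,\dots,c$ and \emph{link} points $l_0,\dots,l_c$. Station $i$ is associated with the set $s_i$, and consists of a \emph{hub}, a \emph{port} and some \emph{fillers}. We form a graph with the following edges.
\begin{itemize}
\item The hub of station $i$ is adjacent to its port, to its fillers, and to $l_{i-1}$ and $l_i$.
\item For every set $s$, the ports of all stations associated with $s$ form a clique.
\end{itemize}
Each element $e$ gives two colors, $e$ and $\bar e$. The points of its gadget are colored as follows.
\begin{itemize}
\item Ports and links have color $e$. Each hub has a color of its own.
\item Each station has $\beta-2$ fillers of color $e$, $\beta$ fillers of color $\bar e$, and $\beta$ fillers of color $e'$ for every neighbor $e'$ of $e$.
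\end{itemize}
Thus the gadget contains $(\beta-2)c+c+(c+1)=\beta c+1$ points of color $e$. Let $C=L$ be the set of all points, with the metric of the graph capped at $3$. All capacities are $\beta$, and $k=t+\sum_e c_e$.

\begin{lemma}\label{lemma:complete}
If $t$ sets cover $E$, then there is a feasible clustering of cost at most $1$.
\end{lemma}

\begin{proof}
For each chosen set, open a center at one of its ports and let it serve all its ports. These ports have distinct colors. Open a further center at every hub. It serves the hub, the fillers of its station, and the port if that is not yet served.

To assign the links of $e$, pick $i$ such that $s_i$ was chosen. Hub $j$ takes $l_{j-1}$ if $j<i$, takes both $l_{i-1}$ and $l_i$ if $j=i$, and takes $l_j$ if $j>i$. Each hub now serves at most two ports and links in total. So it serves at most $\beta$ points of color $e$, and at most $\beta$ points of every other color.
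\end{proof}

\begin{lemma}\label{lemma:sound}
If there is a feasible clustering of cost at most $2$, then at most $2t$ sets cover $E$.
\end{lemma}

\begin{proof}
Fix at most $k$ centers that serve the clustering at radius $2$. The \emph{territory} of a station consists of its hub and the points adjacent to its hub. A filler can be served only from the territory of its station. The territories cover all points, and two territories meet only in the link between consecutive stations.

Cut each gadget at every link that hosts no center. This divides its stations into runs of consecutive stations, which we call \emph{blocks}. Each center lies in the territories of exactly one block, and we say that it belongs to that block. The fillers of a block are served only by its own centers.

Consider a block with $q$ stations in the gadget of $e$. It has $\beta q$ fillers of color $\bar e$, so it has $q+\sigma$ centers for some $\sigma\ge0$. Call the block \emph{rich} if $\sigma\ge1$. By the choice of $k$, the values $\sigma$ sum to at most $t$ over all blocks.

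Call a center \emph{outer} if it is located at a hub or a port. Each of the $q-1$ links inside a block hosts a center. So the block has at most $\sigma+1$ outer centers, and this is at most $2\sigma$ if the block is rich. For each rich block, select the sets associated with the stations of its outer centers. If it has no outer center, select one set that contains its element. In total, at most $2t$ sets are selected.

We claim that they cover every element $e$. This is clear if the gadget of $e$ has a rich block. Otherwise the gadget contains exactly $c_e$ centers, and $\beta c_e+1$ points of color $e$. So one such point $p$ is served by a center $f$ in the gadget of another element $e'$.

Links and fillers are at distance $3$ from all other gadgets. Hence $p$ is a port, associated with some set $s\ni e$. The points of other gadgets within distance $2$ of $p$ are the ports and hubs of the stations associated with $s$. So $f$ is an outer center at such a station, and $e'$ is a neighbor of $e$. Let the block of $f$ have $q$ stations. Its centers serve its $\beta q$ fillers of color $e$, and they also serve $p$. This needs more than $q$ centers. So the block is rich, and $s$ was selected.
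\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:hard}]
By Proposition~\ref{prop:setcover} and the two lemmas, a satisfiable formula gives a solution of cost at most $1$, and an unsatisfiable formula gives no solution of cost less than $3$. Also $k$ and $n$ are $O(|E|)=N^{1+o(1)}$. This proves both the $\NP$-hardness and the bound under ETH. The graph has bounded degree, and every color class has bounded size.

To obtain a constant number of colors, say that two classes conflict if they contain points at distance at most $2$. Each class has a bounded number of conflicts. Greedy coloring therefore divides the classes into a constant number of conflict-free families. Merge each family into one class. A cluster of radius $1$ meets at most one class of each family, so Lemma~\ref{lemma:complete} still holds. Merging only strengthens the constraints, so Lemma~\ref{lemma:sound} still holds too.
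\end{proof}

\noindent The solution in Lemma~\ref{lemma:complete} uses distinct locations, so the theorem also holds for hard assignment. The construction also applies when two of the basic constraints of~\cite{GJ} are imposed together.

\begin{theorem}\label{theorem:combined}
There is a constant $U$ such that, for every $\veps>0$, it is $\NP$-hard to approximate chromatic $k$-center with all cluster sizes at most $U$ within factor $3-\veps$.
\end{theorem}

\begin{proof}
We change only the colors and the fillers. Give each hub, port and link its own color. Each station of $e$ gets one filler of color $\bar e$, and one filler in the color of each hub and each port in the gadgets of the neighbors of $e$. Pad every station to exactly $U-3$ fillers using fresh colors, where $U\ge B$ is a large enough constant. The gadget of $e$ now has $Uc_e+1$ points. The clustering of Lemma~\ref{lemma:complete} is chromatic, and its clusters have size at most $U$.

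In Lemma~\ref{lemma:sound}, the color $\bar e$ again forces $\sigma\ge0$. A gadget with no rich block has too many points for its $c_e$ centers, so one of them, $p$, is served from another gadget. Then $p$ is the hub or port of a station associated with some set $s$, and it is served by an outer center at another station associated with $s$. If the block of that center has $q$ stations, its centers serve $p$ and $q$ fillers of the same color as $p$. So the block is rich, and $s$ was selected.
\end{proof}

\section{Hardness: List k-Center and k-Supplier}\label{section:listhard}

This section proves Theorem~\ref{theorem:listhard}. Our instances contain many disjoint pairs of clients, called \emph{tests}, each within distance $1$ of some facility. A center set \emph{passes} a test if one of its members is within distance $2$ (for $k$-center) or $3$ (for $k$-supplier) of both clients. For a satisfiable formula, a short list must contain a set that passes nearly all tests. For an unsatisfiable formula, no such set exists.

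Start from Proposition~\ref{prop:setcover}, with $t$ sufficiently large. Let $g$ be an integer with $1\le g\le\lceil t^{1/3}\rceil$. Divide the groups into $t'=\lceil t/g\rceil$ \emph{bundles} of at most $g$ groups each. A \emph{bundle set} is the union of one set from each group of a bundle, so there are at most $t'B^g$ bundle sets. If the formula is satisfiable, then $t'$ bundle sets cover $E$. Put $k=3t'$. Then $kg\le4t$, so if the formula is unsatisfiable,
\begin{equation}\label{equation:miss}
\text{any $k$ bundle sets leave at least $\delta_0|E|$ elements uncovered.}
\end{equation}

\medskip\noindent\textbf{Reduction to list $k$-center.} Create a point for each bundle set, three points $x_e,a_e,b_e$ for each $e\in E$, and three further points $h_0,h_a,h_b$. Join $x_e$ to $a_e$, to $b_e$, and to the bundle sets that contain $e$. Join $h_0$ to all bundle sets, $h_a$ to all $a_e$, and $h_b$ to all $b_e$. Use the metric of this graph, capped at $3$. The tests are the pairs $\{a_e,b_e\}$.

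\medskip\noindent\textbf{Reduction to list $k$-supplier.} For each $(e,e')\in E^2$, create two clients $a_{e,e'}$ and $b_{e,e'}$, and a facility $\phi_{e,e'}$ adjacent to both. For each bundle set $R$, create a \emph{left} facility adjacent to all $a_{e,e'}$ with $e\in R$, and a \emph{right} facility adjacent to all $b_{e,e'}$ with $e'\in R$. Use the metric of this bipartite graph, capped at $5$. Every client--facility distance is $1$, $3$ or $5$. The tests are the pairs $\{a_{e,e'},b_{e,e'}\}$.

\medskip\noindent Let $\gamma=\delta_0^2/2$.

\begin{lemma}\label{lemma:listno}
If the formula is unsatisfiable, then in both instances every set $F$ of at most $k$ facilities fails at least a $\gamma$ fraction of the tests.
\end{lemma}

\begin{proof}
In the $k$-center instance, the points within distance $2$ of both $a_e$ and $b_e$ are $a_e$, $b_e$, $x_e$ and the bundle sets that contain $e$. Replace each member of $F$ of the form $a_e$, $b_e$ or $x_e$ by a bundle set that contains $e$. The resulting bundle sets, at most $k$ in number, cover every $e$ whose test is passed. By~\eqref{equation:miss}, at least a $\delta_0$ fraction of the tests fail.

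Now take the $k$-supplier instance. A path of length at most $3$ from a left facility to $b_{e,e'}$ must go through $a_{e,e'}$ and $\phi_{e,e'}$. So the left facility of $R$ passes the test $(e,e')$ only if $e\in R$. Likewise, the right facility of $R$ passes it only if $e'\in R$. Applying~\eqref{equation:miss} to each side, at least $\delta_0^2|E|^2$ tests are passed by no left or right facility of $F$.

A facility $\phi_{u,u'}$ is within distance $3$ of $a_{e,e'}$ only if some bundle set contains both $u$ and $e$. It is within distance $3$ of $b_{e,e'}$ only if some bundle set contains both $u'$ and $e'$. An element occurs in at most $B$ bundles, and a bundle involves at most $gB^2$ elements. So $\phi_{u,u'}$ passes at most $(gB^3)^2$ tests. All such members of $F$ together pass at most $kg^2B^6\le4tgB^6$ tests. This is at most $\gamma|E|^2$ for large $t$, because $|E|\ge t$ and $g=o(t)$.
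\end{proof}

\begin{lemma}\label{lemma:listyes}
Suppose that the formula is satisfiable. Let $\mathcal L$ be an $\alpha$-list for one of the two instances, where $\alpha<3$ for $k$-center and $\alpha<5$ for $k$-supplier. If every member of $\mathcal L$ fails at least a $\gamma$ fraction of the tests, then $|\mathcal L|\ge e^{\gamma k/3}$.
\end{lemma}

\begin{proof}
Take $t'$ bundle sets that cover $E$. In the $k$-center instance, these sets and $h_0,h_a,h_b$ cover all points at radius $1$. In the $k$-supplier instance, their left and right facilities cover all clients at radius $1$. In both cases this uses at most $2t'$ facilities.

Draw $t'$ tests independently and uniformly at random. Make each drawn test a cluster, and assign the other clients to the facilities just described. This gives a clustering $\OC$ with at most $k$ clusters and $\Psi^*(\OC)\le1$. So some $F\in\mathcal L$ has $\Psi(F,\OC)\le\alpha$. By the possible values of the distances, this $F$ passes all the drawn tests. Any fixed member of $\mathcal L$ does so with probability at most $(1-\gamma)^{t'}\le e^{-\gamma k/3}$. The union bound completes the proof.
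\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:listhard}]
For the upper bounds, let $OPT$ be the unconstrained optimum, so that $OPT\le\Psi^*(\OC)$ for every $\OC$. For $k$-center, let $F$ be a $2$-approximate solution~\cite{Gon}. The best center of any cluster is a client, and is therefore within distance $2\,OPT$ of $F$. Hence $\Psi(F,\OC)\le3\Psi^*(\OC)$. For $k$-supplier, let $F$ be a $3$-approximate solution~\cite{HS}. Every cluster has diameter at most $2\Psi^*(\OC)$, so $\Psi(F,\OC)\le5\Psi^*(\OC)$.

For the lower bounds, run the supposed list algorithm on the corresponding instance. Accept if some set in its output fails less than a $\gamma$ fraction of the tests. By Lemmas~\ref{lemma:listno} and~\ref{lemma:listyes}, this decides satisfiability whenever the list has fewer than $e^{\gamma k/3}$ members.

For a polynomial-time algorithm, take $g=1$. Then $k=3t$ and $n=t^{O(1)}$, so the list is short enough for large $t$, and $\PP=\NP$. For an algorithm with running time $2^{o(k)}\cdot n^{O(1)}$, take $g=\lceil t^{1/3}\rceil$. Then $k=\Theta(t^{2/3})$ and $\log n=O(t^{1/3})=o(k)$. The list size and the total running time are both $2^{o(k)}$. Since $k\le N^{2/3+o(1)}$, this contradicts ETH.
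\end{proof}

\section{Conclusion}\label{section:conclusion}

The factor $2$ for constrained $k$-center cannot be obtained in polynomial time, even for the constraint of at most two clients of each color per cluster, unless $\PP=\NP$. For the list problems, the optimal factors under ETH are $3$ and $5$ in subexponential time, and they drop to $2$ and $3$ in single-exponential time.

Three questions remain open. First, Theorem~\ref{theorem:poly} does not cover large color classes with capacity at least $3$, because computing the minimum partition of Lemma~\ref{lemma:pieces} then includes exact cover by $3$-sets. Second, Theorem~\ref{theorem:hard} needs several colors, so it does not decide whether uniform capacitated $k$-center has a polynomial-time $2$-approximation. Third, for the $k$-supplier objective our separation concerns only the list problem. We do not know a uniform hybrid constraint for which factor $3$ is out of reach in polynomial time.

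\appendix

\section{Proof of Proposition~\ref{prop:setcover}}\label{appendix:setcover}

A \emph{projection game} consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_{uv}\colon\Sigma\to\Sigma$ for each edge $uv$, where $u$ is the left endpoint. A labeling $\lambda$ of the vertices \emph{satisfies} $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. The \emph{value} of the game is the largest fraction of edges that a labeling satisfies.

\begin{theorem}[Moshkovitz and Raz~\cite{MR}; see also~\cite{Mos}]
For every constant $\eta>0$, there is a polynomial-time reduction from 3SAT formulas of size $N$ to projection games on biregular graphs of size at most $N^{1+o(1)}$, whose degrees and alphabet size are bounded in terms of $\eta$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\eta$.
\end{theorem}

The rest is the usual reduction in the style of Lund and Yannakakis~\cite{LY}. Take $\eta=2^{-12}$. Replace each vertex by as many copies as its degree, and each edge by all edges between the copies of its ends. The new graph is $D$-regular for a constant $D$. Its value is unchanged, because choosing a random copy of each vertex turns a labeling of the new game into a labeling of the old one that satisfies the same fraction of edges in expectation. Taking disjoint copies if necessary, we may assume that the number $t$ of vertices satisfies $N\le t\le N^{1+o(1)}$.

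Let $E$ consist of the pairs $(uv,w)$, where $uv$ is an edge and $w\in\{0,1\}^\Sigma$. Each vertex gives one group, with one set for each label. For a left vertex $u$ and a right vertex $v$, these sets are
\[
S_{u,a}=\{(uv,w)\in E: w_{\pi_{uv}(a)}=1\},\qquad S_{v,b}=\{(uv,w)\in E: w_b=0\},
\]
where the edge ranges over those incident with the given vertex. Item 1 of the proposition is immediate. A labeling that satisfies all edges selects one set from each group, and these sets cover $E$. This is item 2.

For item 3, let the value be at most $\eta$, and choose at most $4t$ sets. They give each vertex $v$ a set $A_v$ of labels. At most $t/8$ vertices have $|A_v|>32$, and by regularity they meet at most a quarter of the edges. Call one of the other edges $uv$ \emph{consistent} if $\pi_{uv}(A_u)\cap A_v\ne\emptyset$. Choosing a random label from each nonempty $A_v$ satisfies a consistent edge with probability at least $2^{-10}$. So at most a fraction $2^{10}\eta=1/4$ of all edges are consistent.

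Hence at least half of the edges $uv$ have $|A_u|,|A_v|\le32$ and $\pi_{uv}(A_u)\cap A_v=\emptyset$. For such an edge, $(uv,w)$ is uncovered whenever $w$ is $0$ on $\pi_{uv}(A_u)$ and $1$ on $A_v$. This holds for at least a $2^{-64}$ fraction of the vectors $w$. So item 3 holds with $\delta_0=2^{-65}$. \qed

\end{document}
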